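# Instance-Optimal Repair of Tabled Proofs in Nonrecursive Deductive Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integrity constraint can be checked by storing a proof of it and repairing that proof after each transaction. We show that this can be done online almost as cheaply as with knowledge of the future.

Fix a safe, function-free, nonrecursive program with negation. A proof is a tabled evaluation with exact answer sets, in which a ground call may stop at its first solution in a fixed order. Let opt be the least number of proof nodes that must be created along a history of size $N$, if all selections and all decisions to share, keep or discard subproofs are made with hindsight. We give a deterministic checker with total running time $O((N+\mathrm{opt})\log N)$, proof search included, on a RAM with logarithmic word size. If hindsight is limited to proofs of $S$ nodes, the checker, given $S$, attains the corresponding bound with $O(S)$ words beyond the indexed database. The constants depend only on the program. Under a standard assumption on $k$-clique, the result fails if recursion or a free choice of solutions is admitted.

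## 1 Introduction

The facts of a database change much more often than its rules and constraints, and most transactions leave the constraints intact. A checker should therefore reuse what it learned from earlier transactions. Decker [1994] does this by storing a proof of the constraint, locating the damage that a transaction does to it, and searching for replacements only there. His thesis gives no bound on the cost. Its outlook raises three matters: more general computation rules, the connection with bottom-up evaluation, and the size of the stored substitution sets.

Behind all three lies one question: which intermediate results should a checker keep, and how should it prove them? A stored lemma saves work when it is needed again, and causes work when its support changes. A shared lemma may be too expensive for each of its users and still be cheap for all of them together. The right decisions depend on transactions that have not yet arrived.

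We show that, for nonrecursive programs, knowing these transactions is of almost no use. We compare a checker with a strategy that sees the whole history in advance. For each goal and each moment, the strategy chooses the literal to select, the table that answers it, and the subproofs to retain. It pays one unit for each node it creates and nothing for search, storage or deletion. Its tables must be exact, and a ground call must examine its candidates in a fixed order up to the first solution.

**Main result (Theorem 7.4.1).** For every fixed safe, function-free, nonrecursive program with negation there is a deterministic online checker with the following property. On every history, its total running time is within a logarithmic factor of the input size plus the cost of the best such strategy. If the strategy must respect a given memory limit, the checker respects the same limit up to a constant factor, apart from the indexed database.

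The bound is on total time, not on the time for each transaction. It holds for each history separately, so any bound on repair proved with hindsight becomes a bound for one online algorithm. We also prove, under an assumption on $k$-clique, that the restrictions on recursion and on the order of solutions cannot simply be dropped.

### 1.1 Outline

- Section 2 fixes the notation, and Section 3 reviews earlier methods.
- Section 4 explains the approach on an example.
- Section 5 defines proof forests and their repair cost, and relates this cost to known methods.
- Section 6 analyses a token game on the nodes of a forest.
- Section 7 turns the game into a checker and proves the main theorem.
- Section 8 shows the limits of the theorem, and Section 9 lists open questions.

## 2 Foundations

### 2.1 Programs

All atoms are function-free. A rule is *safe* if each of its variables occurs in a positive body literal. A *definition* of a predicate $p$ is a finite list of safe rules with head predicate $p$. Bodies may contain negative literals.

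**Definition 2.1.1 (Program).** A *program* has finitely many extensional predicates, intensional predicates $p_1,\dots,p_m$, and a finite nonempty set of definitions for each $p_i$. The bodies in the definitions of $p_i$ use only extensional predicates and predicates $p_j$ with $j<i$. One intensional predicate is the nullary predicate $\mathit{viol}$.

Several definitions of one predicate represent equivalent formulations, for example with and without an auxiliary view.

**Definition 2.1.2 (State).** A *state* $D$ is a finite set of extensional ground atoms. It is *admissible* if, when $p_1,\dots,p_m$ are evaluated in this order, all definitions of each $p_i$ derive the same atoms. Then $M(D)$ denotes $D$ together with the derived atoms. The state *violates the constraint* if $\mathit{viol}\in M(D)$.

If each predicate has one definition, every state is admissible. Every domain-independent first-order constraint can be written in this form.

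### 2.2 Histories

**Definition 2.2.1 (History).** A *history* is a sequence $H=(D_1,\dots,D_T)$ of admissible states. Put $D_0=\emptyset$. Transaction $t$ consists of $\mathit{Del}_t=D_{t-1}\setminus D_t$ and $\mathit{Add}_t=D_t\setminus D_{t-1}$. The *size* of $H$ is
$$N=T+\sum_t\bigl(|\mathit{Del}_t|+|\mathit{Add}_t|\bigr).$$

A *checker* receives the transactions one at a time and reports after each whether the constraint is violated. A transaction is rejected by following it with its inverse.

Constants are integers of $b$ bits, and we use a RAM with words of $\Theta(b)$ bits, where $b=\Theta(\log N)$. The program is fixed. Constants hidden by $O$ depend only on it.

## 3 Existing Approaches to Integrity Checking

### 3.1 Conventional Methods

**Simplification.** Nicolas [1982] assumes that the constraint held before the transaction and evaluates only the instances that involve a changed fact. Lloyd et al. [1987] and Olivé [1991] extend this to deductive databases. No lemma survives from one check to the next.

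**Materialization.** The counting algorithm [Gupta et al., 1993] keeps all derived relations up to date. Later work chooses views that minimize the worst-case cost. Berkholz et al. [2017] characterize constant update time for conjunctive queries without self-joins, conditionally on the OMv conjecture. Kara et al. [2019] obtain amortized time $O(\sqrt N)$ for triangles. Abo Khamis et al. [2024, 2026] give bounds for all join queries in terms of width measures.

### 3.2 Unconventional Approaches

**Stored proofs.** Griefahn and Lüttringhaus [1990] and Decker [1994] store AND-OR trees. Decker points out the kinship with truth maintenance [Doyle, 1979]. Tabling [Tamaki and Sato, 1986; Chen and Warren, 1996] shares subproofs, and Saha and Ramakrishnan [2003] maintain tables incrementally. Adapton [Hammer et al., 2014] and Noria [Gjengset et al., 2018] mix stored and on-demand computation.

**Bounds that depend on the instance.** Ramalingam and Reps [1996] measure time against the change in a prescribed set of values. Wang et al. [2023] bound the cost of maintaining free-connex queries by a parameter of the update sequence. For a static input, Charikar et al. [2002] compare the evaluation of an AND-OR tree with its cheapest proof, and Ngo et al. [2014] compare the evaluation of a join with its smallest certificate.

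**Online covering and caching.** Paying for all alternatives of an unmet requirement is the local-ratio idea of Bar-Yehuda and Even [1981]. Koufogiannakis and Young [2013] apply it to general online covering. Bienkowski et al. [2017] study caching with dependencies given by a known tree. These online results count purchases and take the requirements as given.

### 3.3 Discussion

We know of no earlier checker whose running time is bounded by the best choice, in hindsight, of both the evaluation order and the shared results to maintain.

Several ingredients are borrowed. The potential in Lemma 6.2.1 is that of online covering. The memory bound uses the flush-when-full rule of paging [Karlin et al., 1988]. Our sleeping scans resemble watched literals [Moskewicz et al., 2001].

The additional difficulty is that the requirements are not given here. They depend on the answers of the very tables whose upkeep is in question, and finding one unmet requirement could cost more than the entire optimum. We show that one supply of tokens can both certify a lower bound on the optimum and pay for all of this search.

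Our proofs are more general than Decker's trees in that selection may differ between substitutions, subproofs are shared, and unused parts may be retained. They are less general in three respects: his trees allow recursion, an arbitrary solution at a positive node, and supersets of the answers at a negative node.

## 4 Our Approach – An Example

No barred employee may have an open session:
$$\mathit{viol}\leftarrow \mathit{session}(E),\ \mathit{barred}(E),\qquad\qquad \mathit{barred}(E)\leftarrow \mathit{member}(E,G),\ \mathit{blocked}(G).$$

There are $n$ current employees, who all belong to the same $n$ groups. These groups are never blocked. There are also $n$ former employees, who all belong to $n$ temporary groups. Another $n$ groups have no members and are always blocked.

At the start, every employee opens and closes one session. Then $n^2$ rounds follow. In each round a current employee opens and closes a session, and then a temporary group is blocked and unblocked. The constraint always holds, and $N=\Theta(n^2)$.

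Three natural policies each spend $\Omega(n)$ per round, and so $\Omega(N^{3/2})$ in total.

1. Proving the failure of $\mathit{barred}(e)$ on demand scans $n$ facts, whichever body literal is selected first.
2. Materializing $\mathit{barred}$ produces $n$ new atoms whenever a temporary group is blocked.
3. Keeping every lemma once proved requires $n$ lemmas about former employees to be repaired in each round.

With hindsight we keep the lemmas about current employees, prove them by scanning $\mathit{member}$, and discard the others. The total cost is $O(N)$.

Our checker reaches this cost, up to the logarithmic factor, by one rule. Every stored node holds one token. A node that lacks some support passes its token to that support and drops out of the proof. If several alternatives would do, each receives a token. The resulting gap is filled in the same way from above, and only the root receives new tokens.

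A lemma that the root needs is thus restored at once. A lemma that nobody needs pays for its own repair until its tokens are gone. Its undamaged parts remain available for later use.

## 5 Representing Proofs by Proof Forests

### 5.1 Goals and Scans

A *call* is an intensional atom, taken up to renaming of variables. With each call we associate a tree in which *goals* and *scans* alternate.

**Definition 5.1.1 (Nodes).**

1. The root of the tree of a call $A$ is a goal, the *table* $A$. Its *options* are the definitions of its predicate.
2. Every other goal carries a clause $A'\leftarrow B$. If $B$ is empty, the goal is a *leaf* with *head* $A'$. Otherwise its options are the pairs $(L,C)$ of the following kind. $L$ is an occurrence in $B$ of a positive literal or of a ground negative literal. The *source* $C$ is the database if $L$ is extensional. Otherwise $C$ is any call of which the atom of $L$ is an instance.
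3. A goal $g$ and one of its options $o$ form a *scan* $(g,o)$. In a state $D$, the scan has an ordered *list* of *entries*. An entry $x$ determines a child goal $(g,o,x)$.
   - If $o$ is a definition for the table $A$, the entries are its rules whose heads unify with $A$, in program order. The child carries the rule, instantiated by the most general unifier.
   - If $o=(L,C)$ with $L$ positive, the entries are the ground instances of $L$ in $M(D)$, in lexicographic order. The child's clause is obtained by removing $L$ and applying the matching substitution.
   - If $o=(\neg A'',C)$, the list has the single entry $\neg A''$ if $A''\notin M(D)$, and is empty otherwise. The child's clause is obtained by removing this literal.

We form a child for every potential entry, so the trees do not depend on $D$. A node is named by its table and by the options and entries on its path. It *exists* in $D$ if each of these entries is in the corresponding list. The *sources of a node* are the calls that occur as sources in the options on its path.

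Taking the selected atom itself as its source gives top-down evaluation. Taking the most general call gives a lookup in a materialized relation.

Let $\mathrm{Ans}(A)$ be the set of ground instances of the table $A$ in $M(D)$. For a goal $g$ with clause $A'\leftarrow B$, let $\mathrm{Ans}(g)$ be the set of heads of those ground instances of the clause whose bodies are true in $M(D)$. For every option $o$ of a goal $g$,
$$\mathrm{Ans}(g)=\bigcup_{x\text{ in the list of }(g,o)}\mathrm{Ans}(g,o,x).\tag{1}$$
For a table, this is admissibility. For any other goal, it is a case distinction on the selected literal.

By safety, the head of a leaf is ground and every other goal has an option. The number of options is at most a constant $c$.

Let $\ell$ be the greatest length of a rule body. A node at depth $d$ in the tree of a call to $p_i$ has *rank* $i(2\ell+3)-d$. Since $d\le 2\ell+2$, ranks lie between $1$ and the constant $h=m(2\ell+3)$. The children and the sources of a node have smaller rank than the node itself.

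### 5.2 Proof Forests

**Definition 5.2.1 (Required child).** In the tree of a non-ground call, the children for all entries in the list of a scan are *required*. In the tree of a ground call, they are required up to and including the first one that has an answer. If none has an answer, all are required.

The required children together have all answers of the scan's goal. For a ground call this holds because there is only one possible answer.

**Definition 5.2.2 (Proof forest).** A *proof forest* for $D$ is a finite set $P$ of nodes existing in $D$ such that:

- (F1) the table $\mathit{viol}$ is in $P$;
- (F2) every goal in $P$ other than a leaf has one of its scans in $P$;
- (F3) every scan in $P$ has all its required children in $P$;
- (F4) every node in $P$ has all its sources in $P$.

A forest may contain unused tables, several scans of one goal, and nodes whose parents are absent. For any set $P$ of nodes, let $\mathrm{Found}_P(g)$ be the set of heads of the leaves of $P$ in the subtree of $g$.

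**Lemma 5.2.1 (Correctness).** If $P$ is a proof forest, then $\mathrm{Found}_P(g)=\mathrm{Ans}(g)$ for every goal $g\in P$.

**Proof.** The leaves of $P$ exist, so their heads are answers by (1). The converse follows by induction on rank, from (F2) and (F3). ∎

By (F4), every list used in $P$ can thus be read from the program, from $D$, or from a table of smaller rank in $P$. So $P$ certifies the truth value of $\mathit{viol}$.

**Definition 5.2.3 (Repair cost).** For $S\in\{1,2,\dots,\infty\}$, let
$$\mathrm{opt}_S(H)=\min\sum_{t=1}^T|P_t\setminus P_{t-1}|.$$
Here $P_0=\emptyset$, and each $P_t$ ranges over the proof forests for $D_t$ with at most $S$ nodes. The value is $\infty$ if no such sequence exists. We write $\mathrm{opt}$ for $\mathrm{opt}_\infty$.

The value $\mathrm{opt}(H)$ is always finite: take all most general calls, one option for each goal, and all existing children.

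### 5.3 Proof Forests and Known Methods

The following three bounds indicate what the minimum covers.

**Lemma 5.3.1 (Counting).** Suppose that each predicate has a definition whose rules have at most two body literals. Let $K$ be the number of times, over the whole history, that an atom enters $M(D_t)$ or that the body of a ground instance of one of these rules becomes true. Then $\mathrm{opt}(H)=O(N+K)$.

**Proof.** Keep all most general calls, use these definitions, and keep all existing children. In each rule select a positive literal first if there is one, and always use the most general source. A rule contributes $O(1)$ fixed nodes, $O(1)$ nodes per true instance of its first literal, and one leaf per true instance of its body. Such a node is new only when that instance is new. Rules without positive literals are ground and cost $O(1)$ per transaction. ∎

**Lemma 5.3.2 (Simplification).** Let the constraint be $\mathit{viol}\leftarrow A_1,\dots,A_k$ with $k\ge1$ extensional atoms. Add relations $r^+$ that hold the $r$-facts inserted by the latest transaction. Give $\mathit{viol}$ a second definition with $k$ rules, the $i$-th using the relation $r^+$ in place of $r$ in $A_i$. Suppose that no two consecutive states violate the constraint.

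Then the extended history is admissible and has size at most $3N$. Its repair cost is $O(\sum_t z_t)$, where $z_t$ is the size of an SLD-tree for the second definition in state $t$, under any computation rule.

**Proof.** Since $r^+\subseteq r$, the second definition implies the first. If $D_t$ is violating, then $D_{t-1}$ is not, so the violation uses a new fact. Each insertion causes at most two changes in $r^+$. Finally, an SLD-tree becomes a forest when a scan is placed under each node that is not a success. ∎

**Lemma 5.3.3 (Triangles).** Consider the program
$$\mathit{viol}\leftarrow r(X,Y),\ w(X,Y),\qquad\qquad w(X,Y)\leftarrow s(Y,Z),\ u(Z,X),$$
and a history without violations. Call a constant *heavy* if it occurs in more than $\theta\ge1$ insertions, and let $\eta$ be the number of heavy constants. Then $\mathrm{opt}(H)=O(N(\theta+\eta))$. In particular, $\mathrm{opt}(H)=O(N^{3/2})$.

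**Proof.** Select $r$ first and use the ground tables $w(x,y)$.

If $x$ or $y$ is not heavy, keep $w(x,y)$ only while $r(x,y)$ is present. Select first the literal containing a constant that is not heavy. Its scan acquires at most $\theta$ children during this time. The scan below each child is empty, because there is no violation. This costs $O(\theta)$ per insertion into $r$.

If both constants are heavy, keep $w(x,y)$ throughout, with all its existing children. Creating these tables costs $O(\eta^2)=O(N\eta)$. An insertion into $s$ or $u$ then creates $O(1)$ nodes in each of at most $\eta$ tables.

For the last claim, take $\theta=\sqrt N$ and use $\eta\le 2N/\theta$. ∎

The last proof uses hindsight in place of the rebalancing of Kara et al. [2019]. Our checker meets this bound for every $\theta$ at once, up to the logarithmic factor, without computing any threshold.

## 6 Tokens

### 6.1 The Game

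**Definition 6.1.1 (Need).** The *needs* of a node $v$ in a state $D$ are the following sets:

- the set of all scans of $v$, if $v$ is a goal other than a leaf;
- the set $\{u\}$ for each required child $u$, if $v$ is a scan;
- the set $\{C\}$ for each source $C$ of $v$.

A need has at most $c$ members, all of smaller rank than $v$. A proof forest intersects every need of each of its nodes.

**Definition 6.1.2 (Run).** Let $F$ be a set of *marked* nodes, those holding a token. It is initially empty. The state advances through $D_1,D_2,\dots$, and in each state the following steps are allowed.

- *Injection:* if $\mathit{viol}$ is unmarked, mark it.
- *Move:* if a marked node $v$ has a need disjoint from $F$, unmark $v$ and mark all members of that need.
- *Expiry:* unmark a node that does not exist in the current state.

In an *$S$-run*, after every $2S$ injections, all nodes are unmarked just before the next injection. This is a *reset*. The resets divide the run into *phases*. For $S=\infty$ there are no resets.

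### 6.2 Bounds

**Lemma 6.2.1.** An $S$-run on $H$ makes at most $2\,\mathrm{opt}_S(H)$ injections.

**Proof.** Assume that $\mathrm{opt}_S(H)$ is finite, and fix an optimal sequence $P_1,\dots,P_T$. While the state is $D_t$, put $\Phi=|F\cap P_t|$.

An injection raises $\Phi$ by one, by (F1). An expiry leaves it unchanged, because all nodes of $P_t$ exist.

A move does not lower $\Phi$. This is clear if the moving node is outside $P_t$. If it is in $P_t$, the need contains a node of $P_t$, and that node was unmarked before the move.

When the state advances, $\Phi$ falls by at most $|P_{t-1}\setminus P_t|$. Call these nodes *discarded*.

Consider a finite initial part of the run, ending in state $D_t$. Each phase starts with $\Phi=0$. A phase with $i$ injections and $\delta$ discards therefore ends with $\Phi\ge i-\delta$.

In a completed phase, $i=2S$ and $\Phi\le S$. Hence $\delta\ge S$ and $i\le2\delta$. In the last phase, $i\le\delta+|P_t|$. The number of all discards plus $|P_t|$ equals $\sum_{j\le t}|P_j\setminus P_{j-1}|$, which is at most $\mathrm{opt}_S(H)$. Summing over the phases proves the lemma. ∎

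An *event* is the marking or unmarking of one node.

**Lemma 6.2.2.** A phase with $i$ injections has $O(i)$ events, including those of its final reset.

**Proof.** Give a marked node of rank $\rho$ the weight $(c+1)^\rho$. An injection adds at most $(c+1)^h$ to the total weight. A move from rank $\rho$ lowers the total by at least
$$(c+1)^\rho-c(c+1)^{\rho-1}\ge1.$$
No other step raises it. So there are at most $(c+1)^h i$ moves, and each marks at most $c$ nodes. Every unmarking is preceded by a marking. ∎

Both lemmas hold for any order of the steps. It remains to find steps quickly without knowing $M(D)$.

## 7 Integrity Checking with Proof Forests

### 7.1 Stored Information

For each call $C$ the checker stores a *published* set $\mathrm{Pub}(C)$, initially empty. The published set of the database is the current state. The *visible list* of a scan is its list computed with the published set of its source in place of $M(D)$. For a scan of a definition, it is the list itself. We write $\mathrm{Found}$ for $\mathrm{Found}_F$.

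**Definition 7.1.1.**

- For a scan $s$ in the tree of a ground call, $\mathrm{stop}(s)$ is the least entry whose child $g$ is marked and has $\mathrm{Found}(g)\ne\emptyset$. If there is no such entry, or if the call is not ground, then $\mathrm{stop}(s)=\infty$.
- A marked scan $s$ is *open* if some entry $x<\mathrm{stop}(s)$ of its visible list has an unmarked child.
- A marked goal is *open* if it is not a leaf and none of its scans is marked.
- A marked table $C$ is *due* if it is not open and $\mathrm{Pub}(C)\ne\mathrm{Found}(C)$.
- An unmarked table is *wanted* if it is a source of a marked node.

Every marked node is either *awake* or *asleep*. After an event at a node, that node and its ancestors are woken, as far as they are marked.

### 7.2 The Algorithm

**Algorithm 7.2.1.**

*publish$(C,X)$*

1. Change $\mathrm{Pub}(C)$ to $X$.
2. Unmark every node whose path contains an entry that has thereby left its visible list.
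3. Wake every sleeping scan $s$ whose visible list has gained an entry $x<\mathrm{stop}(s)$.

*check$(\mathit{Del},\mathit{Add})$*

Apply *publish* to the database and its new state. Then repeatedly execute the first applicable instruction.

1. If a table $C$ is wanted, unmark one node that has $C$ as a source, and mark $C$.
2. If some node is awake, take an awake node $v$ of least rank.
   - (a) If $v$ is an open goal, unmark it and mark all its scans.
   - (b) If $v$ is an open scan, unmark it and mark the child of the least visible entry whose child is unmarked.
   - (c) Otherwise put $v$ to sleep. If $v$ is a due table, first call *publish*$(v,\mathrm{Found}(v))$.
3. If $\mathit{viol}$ is unmarked, mark it. If $2S$ such injections have already been made since the last reset, first reset: unmark all nodes and empty the published sets of all calls.
4. Stop, and report a violation exactly if $\mathrm{Pub}(\mathit{viol})\neq\emptyset$.

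Between instructions, two invariants hold.

- **(I1)** Every entry on the path of a marked node is in the corresponding visible list.
- **(I2)** Every open or due node is awake.

For (I1), only instruction 2(b) extends a path by an entry, and that entry is visible. Entries that cease to be visible are handled by *publish*.

For (I2), a sleeping goal can become open or due only through an event in its subtree, which wakes it. The same is true of a sleeping scan as long as its visible list is unchanged. Without an event in the subtree, losing an entry cannot open a scan. Gaining one can do so only below the stop, and then *publish* wakes the scan.

### 7.3 Correctness and Cost

Published sets may be out of date, and marked nodes may no longer exist. The order of the instructions ensures that no decision relies on such information.

**Lemma 7.3.1.** Suppose that no table is wanted and that no node of rank below $r$ is awake. Let $v$ be a marked node of rank at most $r$.

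1. The node $v$ exists. Every scan on its path, including $v$ if it is a scan, has its true list as its visible list.
2. If $v$ is a scan that is not open, all its required children are marked. If $v$ is an open scan, the child chosen in instruction 2(b) is required.
3. If $v$ is a goal that is not open, then $\mathrm{Found}(v)=\mathrm{Ans}(v)$.

**Proof.** We use induction on the rank of $v$. By (I2), marked nodes of smaller rank are neither open nor due.

(1) Every source $C$ of $v$ is marked, since it is not wanted, and it has smaller rank. By induction,
$$\mathrm{Pub}(C)=\mathrm{Found}(C)=\mathrm{Ans}(C).$$
The atom of a selected literal is an instance of its source. The visible lists on the path are therefore the true lists, and $v$ exists by (I1).

(2) For a non-ground call, the claim follows from (1). Let the call be ground. By induction, a marked child $g$ has an answer exactly if $\mathrm{Found}(g)\neq\emptyset$.

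If $v$ is not open, the children of all entries below the stop are marked. If the stop is finite, its child is marked too and has an answer. This covers all required children.

If $v$ is open, the chosen entry lies below the stop. All earlier children are marked and have no answer, so the chosen child is required.

(3) The claim is immediate for a leaf. Otherwise $v$ has a marked scan, and this scan is not open. By induction its required children are marked, and their found sets equal their answer sets. Hence $\mathrm{Ans}(v)\subseteq\mathrm{Found}(v)$. Conversely, every marked leaf below $v$ exists by induction, so its head is in $\mathrm{Ans}(v)$ by equation (1). ∎

**Lemma 7.3.2.** The algorithm performs an $S$-run. Every publication of a table $C$ sets $\mathrm{Pub}(C)$ to $\mathrm{Ans}(C)$ for the current state. When instruction 4 is reached, $F$ is a proof forest and the report is correct.

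**Proof.** Instructions 1 and 2(a) are moves by definition. In instruction 2, Lemma 7.3.1 applies with $r$ equal to the rank of $v$. It shows that 2(b) is a move and that 2(c) publishes $\mathrm{Ans}(v)$. The database is also published correctly. A node unmarked by *publish* therefore has an entry outside its true list, and unmarking it is an expiry.

At instruction 4, the table $\mathit{viol}$ is marked, no table is wanted and no node is awake. Lemma 7.3.1 with $r=h+1$ shows that all marked nodes exist and that (F3) holds. Conditions (F1), (F2) and (F4) are immediate. Finally, $\mathit{viol}$ is neither open nor due, so $\mathrm{Pub}(\mathit{viol})=\mathrm{Ans}(\mathit{viol})$. ∎

**Lemma 7.3.3.** The algorithm can be implemented so that an execution with $E$ events takes time $O(b(N+E))$. It uses $O(\max_t|D_t|+E')$ words, where $E'$ is the greatest number of events in a phase.

**Proof.** Names of nodes and atoms are strings of $O(b)$ bits. We keep sets and dictionaries in compressed binary tries with subtree sizes. They take linear space and support insertion, deletion, lookup, minimum and maximum in time $O(b)$. We store the following, omitting empty sets.

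- For each source $C$ and each atom $L$ up to renaming: the instances of $L$ in $\mathrm{Pub}(C)$. A ground atom is an instance of only $O(1)$ such $L$. The visible list of a negative literal is found by one lookup.
- For each scan, marked or not: the entries with marked children, and those among them whose children have nonempty found sets.
- For each goal: the number of marked leaves in its subtree.
- For each table: the number of marked leaves with each head, and the symmetric difference of $\mathrm{Pub}$ and $\mathrm{Found}$.
- For each table: the marked nodes that have it as a source. We also store the set of wanted tables.
- For each source and ground literal: the marked nodes whose paths contain that entry from that source.
- For each source and selected literal: the sleeping scans, ordered by their stops.
- The awake nodes, ordered by rank.

A node has $O(1)$ ancestors, entries and sources, so an event takes time $O(b)$. The stop of a sleeping scan cannot change without an event that wakes it.

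*Testing a node.* By (I1), the entries with marked children form a subset of the visible list. Descend the two tries together, going left whenever the left subtrees differ in size. This finds the least entry with an unmarked child, if there is one, in time $O(b)$. Comparing it with the stop decides whether the scan is open. Goals are tested by $O(1)$ lookups.

*Publishing.* A publication takes time $O(b)$ for each changed atom, each unmarked node and each woken scan. There are at most $N$ changed database atoms. An atom changed in a table is charged to an event at a leaf with that head since the table's last publication or the last reset. Such an event must have occurred, because $\mathrm{Pub}$ and $\mathrm{Found}$ agreed at that time. So there are $O(N+E)$ changed atoms in all.

*Waking.* Events cause $O(E)$ wakings. The remaining wakings are those in step 3 of *publish*.

Suppose that a scan $s$ is woken there by a new entry $x$. The child of $x$ is unmarked by (I1), so $s$ is open. By Lemma 7.3.2, the entry $x$ belongs to the true list, and it stays visible until the transaction ends or a reset occurs. Thus $s$ stays open until the next event in its subtree. Such an event occurs before $s$ sleeps again, at the latest when instruction 2(b) unmarks $s$.

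Charge the waking to this event. An event is charged at most once by each scan on its path, hence $O(1)$ times. So there are $O(E)$ wakings in all.

Each iteration of *check*, except the last one of a transaction, causes an event or puts a node to sleep. This gives the time bound. Apart from the database and its indexes, the stored items number $O(1)$ per event of the current phase. This gives the space bound and pays for the resets. ∎

### 7.4 The Main Theorem

**Theorem 7.4.1 (Instance optimality).** Fix a safe, function-free, nonrecursive program with negation, as in Definition 2.1.1. Let $S\in\{1,2,\dots,\infty\}$, and let $H$ be a history of size $N$ with $\mathrm{opt}_S(H)<\infty$. Algorithm 7.2.1 is deterministic and online, and has the following properties.

1. After each transaction it reports correctly and holds a proof forest for the current state.
2. It creates $O(\mathrm{opt}_S(H))$ nodes in total.
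3. Its total running time is $O\bigl((N+\mathrm{opt}_S(H))\log N\bigr)$.
4. It uses $O(\max_t|D_t|+S)$ words of memory.

**Proof.** By Lemma 7.3.2, the algorithm performs an $S$-run. By Lemmas 6.2.1 and 6.2.2, the run has $O(\mathrm{opt}_S(H))$ events, of which $O(S)$ fall in any one phase. Lemma 7.3.3 gives the bounds on time and space, and in particular termination. The first claim then follows from Lemma 7.3.2. ∎

The proof does not use the fact that $\mathit{viol}$ is nullary. With any fixed call in its place, the theorem is a statement about view maintenance. For a single transaction, it finds a proof forest within a constant factor of the smallest one, in time nearly linear in that forest and the input.

## 8 Limits

We assume that there is no constant $a$ such that, for every $k$, the existence of a $k$-clique in an $n$-vertex graph can be decided in time $O(n^a)$. This follows from the Exponential Time Hypothesis; see Chen et al. [2006].

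**Theorem 8.1.** Under this assumption, for every constant $e$ and for each of the following two variants, there is a program for which no deterministic checker runs in time $O((N+\mathrm{opt}(H))^e)$ on all histories.

1. *Free choice of solutions.* Condition (F3) is weakened so that, in the tree of a ground call, any one child with an answer suffices.
2. *Recursion.* Linear recursion without negation is allowed, with $M(D)$ the least model. The claim holds even if forests must be free of cyclic dependencies.

**Proof.** For each $k\ge2$ we give a program and, for each graph $G$ on $\{1,\dots,n\}$, a single transaction of size $O(n^2)$. The constraint will be satisfied exactly if $G$ has a $k$-clique, and in that case $\mathrm{opt}=O(n)$.

This suffices. Suppose that checkers with the stated running time existed for all these programs. We run the checker for $O(n^{2e})$ steps and accept if it has reported that the constraint is satisfied. This decides $k$-clique with an exponent independent of $k$.

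(1) Store the edges in both directions and take
$$\mathit{viol}\leftarrow\neg\mathit{clique},\qquad\qquad \mathit{clique}\leftarrow\bigwedge_{i<j}\mathit{edge}(X_i,X_j).$$
If there is a clique, one path to a leaf proves the table $\mathit{clique}$. The whole forest then has constant size.

(2) Store $\mathit{first}(1)$, $\mathit{last}(n)$, all facts $\mathit{next}(j,j+1)$ and all facts $\mathit{vertex}(j)$. Also store $\mathit{non}(x,y)$ for all pairs that are equal or nonadjacent. Put $g_0=\mathit{viol}$. For $1\le i\le k$, with $\bar X=(X_1,\dots,X_{i-1})$, take the rules
$$\begin{aligned}
g_{i-1}(\bar X)&\leftarrow \mathit{first}(U),\ f_i(\bar X,U),\\
f_i(\bar X,U)&\leftarrow g_i(\bar X,U),\ \mathit{last}(U),\\
f_i(\bar X,U)&\leftarrow g_i(\bar X,U),\ \mathit{next}(U,V),\ f_i(\bar X,V).
\end{aligned}$$
For all $i<j\le k$, add the rule
$$g_k(X_1,\dots,X_k)\leftarrow\mathit{vertex}(X_1),\dots,\mathit{vertex}(X_k),\ \mathit{non}(X_i,X_j).$$
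Then $f_i(\bar x,u)$ holds exactly if $g_i(\bar x,v)$ holds for all $v\ge u$. By downward induction on $i$, the atom $g_i(\bar x)$ holds exactly if $\bar x$ cannot be extended to a $k$-clique. So $\mathit{viol}$ holds exactly if there is no $k$-clique.

Let $(v_1,\dots,v_k)$ be a clique, and write $\bar v=(v_1,\dots,v_{i-1})$. We use only ground tables.

- In $g_{i-1}(\bar v)$, select $\mathit{first}$ and then $f_i(\bar v,1)$.
- In $f_i(\bar v,u)$ with $u<v_i$, refute the first rule by $\mathit{last}(u)$. In the second rule, select $\mathit{next}$ and then $f_i(\bar v,u+1)$.
- In $f_i(\bar v,v_i)$, select $g_i(\bar v,v_i)$ in both rules.
- In $g_k(v_1,\dots,v_k)$, refute every rule by its literal $\mathit{non}$.

All these tables are empty. They form an acyclic forest with $O(n)$ nodes. ∎

## 9 Summary and Outlook

For nonrecursive programs, one online checker matches the best sequence of proof forests chosen with hindsight. The loss is a logarithmic factor in time and a constant factor in space. Choosing selections, choosing between top-down and bottom-up evaluation, and choosing what to store thus require neither statistics nor predictions.

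### 9.1 Constants

Our bound on the constant contains the factor $(c+1)^h$, which is exponential in the size of the program. We make no claim about practical performance. A single transaction may also be slow, since only the total time is bounded.

### 9.2 Recursion

The second part of Theorem 8.1 uses a free selection at every level of the recursion. It leaves open whether a polylogarithmic factor is possible when the computation rule inside recursive predicates is fixed.

### 9.3 Richer Proofs

A forest can use only the predicates of the program. Methods that split relations into heavy and light parts introduce further predicates that depend on the data. Our minimum does not range over such partitions, although they can be supplied as extensional relations. Theorem 7.4.1 therefore does not imply all the worst-case bounds of Abo Khamis et al. [2026].

It remains open how far the comparison can be extended to such partitions, to inexact tables, and to solutions that are found in the fixed order and then retained on their own.

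## References

- Abo Khamis, M., Kara, A., Olteanu, D., Suciu, D. (2024). Insert-only versus insert-delete in dynamic query evaluation. arXiv:2312.09331.
- Abo Khamis, M., Chmielewski, E., Draghici, A., Kara, A., Olteanu, D. (2026). Maintaining queries under updates using heavy-light partitioning of the input relations. arXiv:2605.08397.
- Bar-Yehuda, R., Even, S. (1981). A linear-time approximation algorithm for the weighted vertex cover problem. *J. Algorithms* 2.
- Berkholz, C., Keppeler, J., Schweikardt, N. (2017). Answering conjunctive queries under updates. *PODS*.
- Bienkowski, M., Marcinkowski, J., Pacut, M., Schmid, S., Spyra, A. (2017). Online tree caching. *SPAA*.
- Charikar, M., Fagin, R., Guruswami, V., Kleinberg, J., Raghavan, P., Sahai, A. (2002). Query strategies for priced information. *JCSS* 64.
- Chen, J., Huang, X., Kanj, I., Xia, G. (2006). Strong computational lower bounds via parameterized complexity. *JCSS* 72.
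- Chen, W., Warren, D. S. (1996). Tabled evaluation with delaying for general logic programs. *J. ACM* 43.
- Decker, S. (1994). *Überprüfung von Integritätsbedingungen in Deduktiven Datenbanken.* Diplomarbeit, Universität Kaiserslautern. arXiv:2304.09944.
- Doyle, J. (1979). A truth maintenance system. *Artificial Intelligence* 12.
- Gjengset, J., et al. (2018). Noria: dynamic, partially-stateful data-flow for high-performance web applications. *OSDI*.
- Griefahn, U., Lüttringhaus, S. (1990). Top-down integrity constraint checking for deductive databases. *ICLP*.
- Gupta, A., Mumick, I. S., Subrahmanian, V. S. (1993). Maintaining views incrementally. *SIGMOD*.
- Hammer, M., Khoo, Y. P., Hicks, M., Foster, J. (2014). Adapton: composable, demand-driven incremental computation. *PLDI*.
- Kara, A., Ngo, H. Q., Nikolic, M., Olteanu, D., Zhang, H. (2019). Counting triangles under updates in worst-case optimal time. *ICDT*.
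- Karlin, A., Manasse, M., Rudolph, L., Sleator, D. (1988). Competitive snoopy caching. *Algorithmica* 3.
- Koufogiannakis, C., Young, N. (2013). Greedy Δ-approximation algorithm for covering with arbitrary constraints and submodular cost. *Algorithmica* 66.
- Lloyd, J. W., Sonenberg, E. A., Topor, R. W. (1987). Integrity constraint checking in stratified databases. *J. Logic Programming* 4.
- Moskewicz, M., Madigan, C., Zhao, Y., Zhang, L., Malik, S. (2001). Chaff: engineering an efficient SAT solver. *DAC*.
- Ngo, H. Q., Nguyen, D., Ré, C., Rudra, A. (2014). Beyond worst-case analysis for joins with Minesweeper. *PODS*.
- Nicolas, J.-M. (1982). Logic for improving integrity checking in relational data bases. *Acta Informatica* 18.
- Olivé, A. (1991). Integrity constraints checking in deductive databases. *VLDB*.
- Ramalingam, G., Reps, T. (1996). On the computational complexity of dynamic graph problems. *Theoretical Computer Science* 158.
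- Saha, D., Ramakrishnan, C. R. (2003). Incremental evaluation of tabled logic programs. *ICLP*.
- Tamaki, H., Sato, T. (1986). OLD resolution with tabulation. *ICLP*.
- Wang, Q., Hu, X., Dai, B., Yi, K. (2023). Change propagation without joins. *PVLDB* 16.
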